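# A Secant Proof of the Krob–Scholl Minimax Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

A statistician who must announce one distribution on behalf of a family $\{P_\theta:\theta\in\Theta\}$ can guard against the worst parameter or against the worst prior. Krob and Scholl showed that under Kullback Leibler loss both policies have the same value, provided that the experiment is compact and dominated and the functions $f\log f$ are uniformly integrable over its mixture densities $f$. Least favorable priors then exist, and all of them induce the unique minimax distribution. We give a short, complete proof under these hypotheses. Compactness supplies a prior of maximal information rate, and everything else follows from one monotone limit, obtained by integrating the secants of $u\log u$. Three examples illustrate the proof and the statement.

## 1 Introduction

Suppose that data follow an unknown member $P_\theta$ of a family of distributions and that a statistician announces the distribution $Q$. The Kullback Leibler distance $\mathbb K(P_\theta,Q)$ of [KL51] measures the resulting risk. Under a prior $\psi$ the Bayes risk is

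$$R(\psi,Q):=\int_\Theta\mathbb K(P_\theta,Q)\,\psi(d\theta).$$

Its minimum over $Q$ is attained at the mixture $P_\psi:=\int P_\theta\,\psi(d\theta)$ and equals the information rate $\mathcal I(\psi)$, which Lindley [Lin56] brought into statistics. The supremum of $\mathcal I$ is the capacity.

J. Krob and H. R. Scholl [KS97, Theorem 1] treat compact, dominated and uniformly integrable experiments. They show that the capacity is attained, that it equals the minimax risk, and that all priors attaining it have the same mixture, which is the unique minimax distribution. Their argument adapts one of Topsøe [Top74].

The shortest proof known to us is the modern form of that argument, see [PW16, Chapter 4] and, for quantum channels, [HS04, Proposition 4]. Given a maximizer of $\mathcal I$, it combines three facts:

- the identity $R(\psi,Q)=\mathcal I(\psi)+\mathbb K(P_\psi,Q)$;
- the information inequality $\mathbb K\ge0$, with its equality case;
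- the lower semicontinuity of $\mathbb K$, which is used to remove a small perturbation of the maximizer.

We replace these three facts by a single one. Under the hypotheses above, for any priors $\varphi,\psi$ and $\varphi_t:=(1-t)\varphi+t\psi$,

$$\mathcal I(\psi)\ \le\ \mathcal I(\varphi)+\frac{\mathcal I(\varphi_t)-\mathcal I(\varphi)}{t}\ \uparrow\ R(\psi,P_\varphi)\qquad(t\downarrow0).\tag{1}$$

Comparing the two ends shows that $\mathcal I$ is the minimal Bayes risk. If $\varphi$ maximizes $\mathcal I$, the fraction is never positive, so no Bayes risk of $P_\varphi$ exceeds the capacity. These are the two halves of the minimax theorem. The proof of (1) needs only the convexity of $u\log u$, one interchange of integrals and monotone convergence.

The gain is one of economy, and the ingredients are not new. Differentiating $\mathcal I$ is the Kuhn–Tucker method, used for finite channels in [Gal68, Theorem 4.5.1] and for Gaussian channels in [Smi71]. It is set aside in [KS97] as hard to apply, and for continuous channels differentiability is commonly verified under conditions on the noise, as in [FA16]. No further condition is needed here, because the limit in (1) is monotone and is allowed to be infinite. We take the device of integrating monotone difference quotients of $u\log u$ from Csiszár's work on $I$-projections [Csi75]. The reading of a risk as a tangent to an entropy is developed in [GD04].

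Section 2 contains the proof. It includes the existence of a maximizer, which [KS97] derives from a continuity statement given there without proof. Section 3 contains the examples.

## 2 Capacity and Minimax Risk of an Experiment

We write $\mathrm{Prob}X$ and $\mathrm{Prob}\Theta$ for the sets of probability measures on $X$ and $\Theta$. Put $\eta(u):=u\log u$ for $u\ge0$, with the conventions $0\log0=0$ and $b\log0=-\infty$ for $b>0$.

**Definition 1:** *An **experiment** is a family $\mathcal P=\{P_\theta:\theta\in\Theta\}$ of distributions on a measurable space $(X,\mathcal X)$, indexed by a metric space $\Theta$, such that $\theta\mapsto P_\theta(A)$ is Borel for every $A\in\mathcal X$.*

*It is **compact** if $\Theta$ is compact and $\mathcal P$ is compact in the variational distance.*

*It is **dominated** if every $P_\theta$ has a density $f_\theta$ with respect to one $\sigma$-finite measure $\mu$. The density of the mixture $P_\lambda$ is then denoted by $f_\lambda$.*

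*It is **uniformly integrable** if the family $(\eta(f_\lambda))_{\lambda\in\mathrm{Prob}\Theta}$ is uniformly $\mu$-integrable. That is, for every $\varepsilon>0$ there is an integrable $g\ge0$ with $\int(|\eta(f_\lambda)|-g)^+\,d\mu\le\varepsilon$ for all $\lambda$.*

This includes the setting of [KS97], where $X$ is Polish and $\Theta\subseteq\mathbb R^d$. For a compact experiment, $\theta\mapsto P_\theta$ is a Borel map onto $\mathcal P$. Indeed, the continuous functions $P\mapsto P(A)$ separate the points of $\mathcal P$, so by the Stone–Weierstrass theorem they generate its Borel sets.

For $Q\in\mathrm{Prob}X$ let $q$ be the density of the $\mu$-absolutely continuous part of $Q$. Then $\int q\,d\mu\le1$ and $\mathbb K(P_\theta,Q)=\int f_\theta\log(f_\theta/q)\,d\mu$.

**Definition 2:** *For a compact, dominated and uniformly integrable experiment put $H(P_\lambda):=-\int\eta(f_\lambda)\,d\mu$. The **information rate** of a prior $\varphi$ is*

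$$\mathcal I(\varphi):=H(P_\varphi)-\int_\Theta H(P_\theta)\,\varphi(d\theta).$$

*The **capacity** is $\mathcal C:=\sup_\varphi\mathcal I(\varphi)$, and $\varphi$ is **optimal** if $\mathcal I(\varphi)=\mathcal C$.*

By uniform integrability, $H$ is bounded on the set of mixtures. It is also continuous there in the variational distance. For if mixture densities $f_n$ tend in $L^1(\mu)$ to a mixture density $f$, then every subsequence has a further subsequence converging almost everywhere, and along it $\eta(f_n)\to\eta(f)$ in $L^1(\mu)$ by Vitali's theorem. In particular $\mathcal I$ is well defined and $\mathcal C<\infty$.

The first lemma follows the usual route from continuity of the entropy to existence of a maximizer; compare [HS04, Section 4].

**Lemma 1:** *A compact, dominated and uniformly integrable experiment has an optimal prior.*

**Proof:** Suppose first that $\theta\mapsto P_\theta$ is continuous. The functions $\theta\mapsto P_\theta(A)$, $A\in\mathcal X$, are uniformly bounded and equicontinuous, so by the Arzelà–Ascoli theorem they form a totally bounded subset of $C(\Theta)$. Hence weak convergence $\varphi_n\to\varphi$ implies $P_{\varphi_n}(A)\to P_\varphi(A)$ uniformly in $A$, and therefore $H(P_{\varphi_n})\to H(P_\varphi)$. The second term of $\mathcal I(\varphi_n)$ converges because $\theta\mapsto H(P_\theta)$ is continuous. Thus $\mathcal I$ is continuous on the compact metrizable space $\mathrm{Prob}\Theta$ and attains its maximum.

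If $\theta\mapsto P_\theta$ is only Borel, we use the following standard fact [Bog07, Theorem 9.1.5]: given a Borel map from one compact metric space onto another, every Borel probability measure on the second is the image of one on the first. Both $P_\varphi$ and $\mathcal I(\varphi)$ depend only on the image of $\varphi$ on $\mathcal P$. So the experiment has the same mixtures and the same information rates as $\mathcal P$ parametrized by itself, to which the first paragraph applies. ■

The second lemma is the heart of the proof.

**Lemma 2:** *Let the experiment be compact, dominated and uniformly integrable, and let $\psi\in\mathrm{Prob}\Theta$.*

1. *For every $Q\in\mathrm{Prob}X$ we have $R(\psi,Q)\ge\mathcal I(\psi)$, with equality exactly when $Q=P_\psi$.*
2. *For every $\varphi\in\mathrm{Prob}\Theta$, relation (1) holds with $0<t\le1$. Its limit may be $+\infty$.*

**Proof:** For $a,b\ge0$ and $0<t\le1$ put

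$$s_t(a,b):=\eta(a)+\frac{\eta((1-t)a+tb)-\eta(a)}{t},\qquad s_0(a,b):=b\log a+b-a.$$

Since $\eta$ is strictly convex,

$$\eta(b)=s_1(a,b)\ \ge\ s_t(a,b)\ \downarrow\ s_0(a,b)\quad(t\downarrow0),\qquad s_1>s_0\ \text{ unless }a=b.\tag{2}$$

For $a>0$ the limit comes from $\eta'(a)=1+\log a$, and for $a=0$ from $s_t(0,b)=b\log(tb)$.

Fix $Q$ and let $h:=\int H(P_\theta)\,\psi(d\theta)$. By (2), every mixture density $f$ satisfies $f\log q\le|\eta(f)|+q$. So $(\log q)^+$ is integrable under every mixture, and $\mathbb K(P_\theta,Q)=-H(P_\theta)-\int\log q\,dP_\theta$. Averaging over $\psi$, separately for the positive and negative parts of $\log q$, gives

$$R(\psi,Q)=-h-\int f_\psi\log q\,d\mu.\tag{3}$$

Now define

$$r(t):=-h-\int s_t(q,f_\psi)\,d\mu,\qquad0\le t\le1.$$

The function $s_1(q,f_\psi)=\eta(f_\psi)$ is integrable. Hence (2), monotone convergence and (3) yield

$$\mathcal I(\psi)=r(1)\ \le\ r(t)\ \uparrow\ r(0)=R(\psi,Q)-\Big(1-\int q\,d\mu\Big),$$

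and $r(1)=r(0)$ exactly when $q=f_\psi$ almost everywhere. This is equivalent to $Q=P_\psi$, and the bracket is nonnegative, so statement 1 follows.

For $Q=P_\varphi$ the bracket vanishes and $(1-t)q+tf_\psi=f_{\varphi_t}$. Definition 2 then gives $r(t)=\mathcal I(\varphi)+(\mathcal I(\varphi_t)-\mathcal I(\varphi))/t$, which proves statement 2. ■

Geometrically, the Bayes risk $R(\cdot,P_\varphi)$ is the tangent to $\mathcal I$ at $\varphi$. A tangent lies above a concave function, and at a maximum it cannot rise in any admissible direction. The theorem expresses these two facts. In its statement, the convex hull of $\mathcal P$ means the set of all mixtures $P_\lambda$.

**Theorem 1: Minimax Theorem** (Krob and Scholl)
*Let the experiment be compact, dominated and uniformly integrable.*

1. *The optimal priors are exactly the priors that maximize the minimal Bayes risk. They form a nonempty convex set.*
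2. *Exactly one distribution $P^*\in\mathrm{Prob}X$ minimizes*
$$Q\mapsto\sup_\psi R(\psi,Q)=\sup_\theta\mathbb K(P_\theta,Q).$$
*It lies in the convex hull of $\mathcal P$, and $P^*=P_\varphi$ for every optimal prior $\varphi$.*
3. *The capacity satisfies*
$$\mathcal C=\min_{\lambda\in\mathrm{Prob}\Theta}\ \sup_{\theta\in\Theta}\mathbb K(P_\theta,P_\lambda)=\max_{\varphi\in\mathrm{Prob}\Theta}\ \min_{\lambda\in\mathrm{Prob}\Theta}\int_\Theta\mathbb K(P_\theta,P_\lambda)\,\varphi(d\theta).$$
*At every minimizing $\lambda$ the supremum is a maximum.*

**Proof:** By statement 1 of Lemma 2, $\mathcal I(\varphi)$ is the minimum of $R(\varphi,\cdot)$, whether taken over $\mathrm{Prob}X$ or over the mixtures. The inequality in (1) says that $\mathcal I$ is concave. Together with Lemma 1, this proves item 1 and the maximin formula.

Let $\varphi$ be any optimal prior. The fraction in (1) is then at most $0$, and the choice $\psi=\delta_\theta$ gives

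$$\mathbb K(P_\theta,P_\varphi)\le\mathcal C\qquad\text{for all }\theta.$$

Since $R(\varphi,P_\varphi)=\mathcal C$, equality holds for $\varphi$-almost every $\theta$. Thus $\max_\theta\mathbb K(P_\theta,P_\varphi)=\mathcal C$. For $Q\ne P_\varphi$, statement 1 of Lemma 2 gives

$$\sup_\theta\mathbb K(P_\theta,Q)\ge R(\varphi,Q)>\mathcal C.$$

So $P_\varphi$ is the only minimizer, whichever optimal prior was chosen. This proves item 2 and the rest of item 3. ■

In [KS97] the supremum in item 3 is written as a maximum for all $\lambda$. Example 2 below shows that it has to be read as a supremum, and Example 3 shows that the convex hull has to include continuous mixtures.

Lemma 2 also gives the familiar test for optimality. If $\mathbb K(P_\theta,P_\varphi)\le\mathcal I(\varphi)$ for all $\theta$, then $\mathcal I(\psi)\le R(\psi,P_\varphi)\le\mathcal I(\varphi)$ for every $\psi$, so $\varphi$ is optimal.

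The equality of capacity and minimax risk is known without compactness. Kemperman [Kem74] proved it for arbitrary families, and Haussler [Hau97] for families on a Polish space; [Nak19] gives the history and an extension to Rényi divergences. In that generality an optimal prior need not exist, and we do not reprove those results.

## 3 Examples

In each example $\mu$ is finite and the densities are uniformly bounded, so uniform integrability holds.

**Example 1.** Let $P_\theta$ be the Binomial distribution with two trials and $\theta\in[0,1]$, a family treated numerically in [KS97]. Its capacity is known, and the test above confirms it. Give $0,\frac12,1$ the weights $\frac{15}{34},\frac4{34},\frac{15}{34}$. Then $P_\varphi=(\frac8{17},\frac1{17},\frac8{17})$. With $u=1-2\theta$, the series for the binary entropy gives

$$\mathbb K(P_\theta,P_\varphi)=\log\frac{17}8-2\sum_{k\ge1}\frac{u^2-u^{2k}}{2k(2k-1)}.$$

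The sum is nonnegative and vanishes at $\theta=0,\frac12,1$. Hence $\varphi$ is optimal and $\mathcal C=\log\frac{17}8$.

Infinite slopes already occur in this family. Along the segment from $\delta_0$ to $\delta_1$ the information rate is $-\eta(t)-\eta(1-t)$, and both sides of the limit in (1) equal $\mathbb K(P_1,P_0)=\infty$.

**Example 2.** Let $X=\{0,1,2,\dots\}$ and $\mu(\{n\})=2^{-n-1}$. Put $P_0=\delta_0$ and $P_n=(1-2^{-n})\delta_0+2^{-n}\delta_n$ for $n\ge1$. All densities are at most $2$. If $P_0$ is indexed by $0$ and $P_n$ by $1/n$, the experiment is compact and continuously parametrized.

Let $\lambda$ give $P_n$ the weight $\exp(-4^n)$ for $n\ge1$, and give $P_0$ the remaining weight. Every risk $\mathbb K(P_n,P_\lambda)$ is finite, but

$$\mathbb K(P_n,P_\lambda)\ge2^n+\eta(1-2^{-n})\ge2^n-1\qquad(n\ge1).$$

So the supremum of the risk is not attained. The example also shows that the hypotheses do not make $\mathbb K$ continuous in its first argument, contrary to a remark in the proof in [KS97]. The proof above does not use such continuity.

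**Example 3.** Let $X=\Theta$ be the circle with uniform distribution $\mu$, and let

$$f_\theta(x)=1+\sum_{k\ge1}3^{-k}\cos k(x-\theta).$$

The uniform prior has mixture $\mu$, and $\mathbb K(P_\theta,\mu)$ does not depend on $\theta$. So this prior is optimal and $P^*=\mu$. If $P_\psi=\mu$, then all nonconstant Fourier coefficients of $\psi$ vanish, and $\psi$ is uniform. The only optimal prior therefore has no atoms, and $P^*$ is not a finite convex combination of members of $\mathcal P$.
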